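\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Minimal Cost of a Brownian Risk without Ruin when Cash Calls Are Delayed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Luo and Taksar found the cheapest way to keep a Brownian surplus non-negative by reinsurance and instantaneous cash calls with a fixed cost. We extend their solution to calls that are paid after a delay, with any number of calls outstanding. The extension covers proportional and excess-of-loss reinsurance and every debt rate, provided the delay is below an explicit bound that depends on the fixed cost. The minimal cost and an optimal policy are expressed through one finite-horizon problem. For proportional reinsurance with a low debt rate they are found in closed form. If in that case only one call may be outstanding, the bound on the delay can be taken independent of the fixed cost. The optimal call comes strictly before the last safe moment, and we find the exact exponential order of this margin as the delay tends to zero.
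\end{abstract}
\maketitle

\section{Introduction}
We consider a mutual insurer that services a debt at rate $\delta$, buys reinsurance, and calls on its members for cash. Each call has a fixed and a proportional cost, and the money arrives $\Delta$ units of time after the call. Ruin must be avoided with probability one, at the least expected discounted cost.

Luo and Taksar \cite{LT} solved this problem for $\Delta=0$. The minimal cost is exponential in the surplus, the optimal retention is constant, and a constant amount is called whenever the surplus reaches zero. The problem without a fixed cost is due to Eisenberg and Schmidli \cite{ES1,ES2}. Later, Zhou and Yuen \cite{ZY} treated investment, and Federico, Ferrari and Torrente \cite{FFT} treated irreversible reinsurance. In all these papers cash arrives at once.

Delayed injections appear in the dividend problems of Peura and Keppo \cite{PK} and Jin and Yin \cite{JY}, where the firm may fail while it waits. For general impulse control with delay see \cite{BE,BP,HH,OS}. Bar-Ilan and Sulem \cite{BS} handle several outstanding orders in an inventory model by adding them to the stock. We use this device too. Here it does not remove the delay, because promised cash cannot prevent ruin and the insurer controls its risk while it waits.

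Our results are as follows. Let $K$ and $c$ be the fixed and proportional costs, and let $\beta$ be the exponent of the minimal cost in \cite{LT}.
\begin{enumerate}
\item If $3\beta\delta\Delta\le\log(1+\beta K/c)$, we find the minimal cost and an optimal policy from every surplus above a calling level $b$. Under a second bound of the same form we do so from every feasible surplus. Optimality holds among all policies, with no limit on outstanding calls (Theorem~\ref{main}). The case $\Delta=0$ consists of the four solution theorems of \cite{LT}.
\item For proportional reinsurance with a low debt rate, the second bound is not needed and the solution is in closed form. If only one call may be outstanding, the same formulas hold for every $K>0$ on a range of delays independent of $K$ (Theorem~\ref{closed}).
\item The last safe level at which to call is $\delta\Delta$, but $b>\delta\Delta$ for $\Delta>0$. As $\Delta\downarrow0$, the difference and the resulting saving are exponentially small, with an explicit exponent (Theorem~\ref{short}).
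\end{enumerate}
Some relation between $K$ and $\Delta$ is necessary in (1), because overlapping calls can be strictly better when $K$ is very small (Remark~\ref{nec}). We do not solve that regime.

Section 2 sets up the model, and Section 3 draws the consequences of the no-ruin constraint. Section 4 gives the solution and its verification. Sections 5 and 6 treat the closed form and short delays. Section 7 contains examples and conclusions.

\section{The Mathematical Model}
Let $W$ be a Brownian motion on Wiener space, with its augmented filtration $(\F_t)$. We describe a reinsurance treaty by the retained volatility $v\in[0,\sigma]$ and write $m(v)$ for the retained drift. We assume that
\[
m \text{ is concave and non-decreasing},\qquad m(0)=0,\qquad \theta:=\lim_{v\downarrow0}m(v)/v\in(0,\infty).
\]
All difference quotients of $m$ then lie in $[0,\theta]$.

Both models of \cite{LT} are of this type. Proportional reinsurance with retention $u\in[0,1]$ has $v=\sigma u$ and $m(v)=\mu v/\sigma$. Excess-of-loss reinsurance of a claim $Y>0$ with $EY^2<\infty$ has $m=E(Y\wedge u)$ and $v^2=E(Y\wedge u)^2$. In that case $dm/dv=\{E\min(Y/u,1)^2\}^{1/2}$ is non-increasing, and $\theta=1$.

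Fix $\delta,r,K>0$, $c\ge1$ and $\Delta\ge0$. A policy $\pi$ consists of a progressively measurable process $v_t\in[0,\sigma]$, stopping times $\tau_1\le\tau_2\le\dots\le\infty$ tending to infinity, and $\F_{\tau_n}$-measurable amounts $\xi_n\ge0$. The surplus starts from $X_{0-}=x\ge0$ with no call outstanding, and
\[
X_t=x+G_t-\delta t+\sum_{\tau_n+\Delta\le t}\xi_n,\qquad
G_t=\int_0^t m(v_s)\,ds+\int_0^t v_s\,dW_s .
\]
The policy is \emph{admissible} if almost surely $X_t\ge0$ for all $t$. Costs are paid on delivery, so the minimal cost is
\[
V(x)=e^{-r\Delta}\inf_{\pi\text{ admissible}}J(\pi),\qquad
J(\pi)=E\sum_{\tau_n<\infty}e^{-r\tau_n}(K+c\xi_n),
\]
with $\inf\emptyset=\infty$. A policy is \emph{sequential} if $\tau_{n+1}\ge\tau_n+\Delta$ for all $n$, so that at most one call is outstanding. We write $\widetilde V\ge V$ for the minimal cost over admissible sequential policies.

Let $\beta>0$ solve
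\begin{equation}\label{beta}
\delta-\frac r\beta=\max_{0\le v\le\sigma}\Big[m(v)-\frac{\beta v^2}{2}\Big].
\end{equation}
The left side increases from $-\infty$ to $\delta$. The right side is positive, continuous and decreases to $0$. So $\beta$ exists and is unique. We denote the unique maximizer by $v^*$, and put
\[
k=\beta K/c,\qquad D=\beta\delta\Delta,\qquad \kappa=D-r\Delta\ge0 .
\]
For $y\ge0$ let $a(y)\ge1$ be the root of $a-1-\log a=y$. For $y>0$, elementary calculus gives
\begin{equation}\label{a}
a(y)=\min_{\eta>0}\frac{y+\eta}{1-e^{-\eta}},\qquad (\log a)'(y)=\frac1{a(y)-1},
\end{equation}
and the minimum is attained at $\eta=\log a(y)$. We abbreviate $a_0=a(k)$ and $a_1=a(k+\kappa)$. In this notation the result of \cite{LT} is that for $\Delta=0$, in their two models, the minimal cost is
\[
V_0(x)=\frac c\beta\,a_0e^{-\beta x}.
\]
It is attained by using $v^*$ and calling $\beta^{-1}\log a_0$ at zero.

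\emph{Units.} We may measure surplus in units of $1/\beta$ and cost in units of $c/\beta$. This replaces $\sigma$ by $\beta\sigma$ and leaves $\theta,k,D,\kappa$ unchanged. In all lemmas, derivations and proofs, and in the verification theorem, we therefore take $\beta=c=1$ and $K=k$. Theorems~\ref{main}, \ref{closed} and \ref{short} are stated in the original units.

\section{The Waiting Problem and Properties of Admissible Policies}
The following problem describes the insurer while it waits for cash. With $Z_t=z+\beta G_t$, call a control $v$ on $[0,\Delta]$ \emph{feasible} if $Z_\Delta\ge0$ almost surely. For $z\ge0$ put
\begin{equation}\label{q}
q(z)=\inf_{v\text{ feasible}}Ee^{-Z_\Delta},\qquad \ell(z)=-\log q(z),\qquad \eps(z)=\kappa+z-\ell(z).
\end{equation}
Without the constraint, $\ell(z)$ would equal $z+\kappa$. Thus $\eps(z)$ is the loss caused by the constraint. It does not depend on $K$ or $c$.

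For a progressive process $\lambda_t\in[0,\theta]$ we write
\begin{equation}\label{Lam}
\Lambda=\exp\Big(-\int_0^\Delta\lambda_t\,dW_t-\frac12\int_0^\Delta\lambda_t^2\,dt\Big).
\end{equation}
If $\lambda_t=m(v_t)/v_t$, with $0/0=0$, then $G$ is a martingale under $\Lambda\cdot P$ by Girsanov's theorem. Hence every feasible control satisfies
\begin{equation}\label{na}
E[\Lambda Z_\Delta]=z,\qquad Z_t\ge0\quad\text{for all }t\le\Delta .
\end{equation}

\begin{lemma}\label{est}
Let $\Delta>0$ and $\gamma>1$. Then
\begin{equation}\label{up}
1-q(z)\le\gamma z+e_\gamma,\qquad e_\gamma:=\sqrt\gamma\,\exp\Big(-\frac{(\log\gamma)^2}{2\theta^2\Delta}\Big).
\end{equation}
Let also $0<\theta'<\theta$, choose $v_0\in(0,\sigma]$ with $m(v_0)\ge\theta'v_0$, and put $j=\log\gamma/(\theta'\Delta)$. For $0<z<y\le v_0/j$,
\begin{equation}\label{low}
1-q(z)\ge\gamma ze^{-y}\,P\Big(j\max_{t\le\Delta}W_t<\log\frac{y}{\gamma z}-\frac{j^2\Delta}2\Big).
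\end{equation}
\end{lemma}
\begin{proof}
For a feasible control, $1-e^{-Z_\Delta}\le\gamma\Lambda Z_\Delta+1_{\{\gamma\Lambda<1\}}$. For $i>0$,
\[
P(\gamma\Lambda<1)\le\gamma^{-i}E\Lambda^{-i}\le\gamma^{-i}e^{i(i+1)\theta^2\Delta/2}.
\]
Taking $i=\log\gamma/(\theta^2\Delta)$ and using \eqref{na} gives \eqref{up}.

Let $R_t=z\exp(jW_t+(j\theta'-j^2/2)t)$, and let $T$ be its hitting time of $y$. The control $v_t=jR_t1_{\{t\le T\}}$ is at most $v_0$, so $m(v_t)\ge\theta'v_t$ and $Z_t\ge R_{t\wedge T}>0$. Therefore
\[
1-q(z)\ge e^{-y}E[R_\Delta;\,T>\Delta]=\gamma ze^{-y}P'(T>\Delta),
\]
where $dP'/dP=R_\Delta/(\gamma z)$. Under $P'$ the process $W'_t=W_t-jt$ is a Brownian motion, and $\log R_t\le\log(\gamma z)+j^2\Delta/2+jW'_t$ for $t\le\Delta$. This proves \eqref{low}.
\end{proof}

\begin{lemma}\label{basic}
The infimum in \eqref{q} is attained. The function $\ell$ is increasing, concave and continuous on $[0,\infty)$, with $\ell(0)=0$, and $0\le\eps\le\kappa$. If $\Delta>0$, then $\ell(z)/z\to\infty$ as $z\downarrow0$.
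\end{lemma}
\begin{proof}
For $\Delta=0$ we have $\ell(z)=z$, so let $\Delta>0$. The map $(z,v)\mapsto Z_\Delta$ is concave almost surely and continuous in $L^2$. The feasible controls thus form a closed, bounded, convex subset of $L^2(dt\times P)$. The objective is convex and continuous on this set, so it attains its minimum. H\"older's inequality shows that $\ell$ is concave.

A control that is feasible for $z$ is feasible for $z+\eta$, $\eta>0$, so $\ell(z+\eta)\ge\ell(z)+\eta$. By \eqref{na}, $\ell(0)=0$. These two facts give $\eps\le\kappa$. By \eqref{beta} and It\^o's formula, $e^{(\delta-r)t-G_t}$ is a submartingale, which gives $\eps\ge0$.

Continuity on $(0,\infty)$ follows from concavity. Continuity at $0$ follows from \eqref{up} on letting $z\downarrow0$ and then $\gamma\to\infty$. Finally, $\ell\ge1-q$, so \eqref{low} with $y\le1$ gives $\liminf_{z\downarrow0}\ell(z)/z\ge\gamma/e$ for every $\gamma>1$.
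\end{proof}

Now fix an admissible policy and put $z=x-D$. On $\{\tau_n<\infty\}$ define
\begin{gather*}
p_n=z+G_{\tau_n}-\delta\tau_n+\sum_{i<n}\xi_i,\qquad w_n=e^{-r\tau_n-p_n},\\
Z^n_t=p_n+G_{\tau_n+t}-G_{\tau_n},\qquad T_n=\min(\tau_{n+1}-\tau_n,\Delta).
\end{gather*}
Thus $p_n+D$ is the surplus plus the outstanding cash just before the $n$th call. Every term discounted to time $\tau_n$, such as $w_n$, is set to $0$ on $\{\tau_n=\infty\}$.

\begin{lemma}\label{adm}
We have $z\ge0$ and $Ew_1\ge e^{-z}$. On $\{\tau_n<\infty\}$ we have $Z^n_t\ge0$ for $0\le t\le\Delta$, and
\begin{align}
E[e^{-Z^n_{T_n}}\mid\F_{\tau_n}]&\ge q(p_n),\label{i1}\\
E[w_{n+1}\mid\F_{\tau_n}]&\ge w_ne^{-\xi_n},\label{i2}\\
E[w_{n+1}\mid\F_{\tau_n+\Delta}]&\ge e^{-r\tau_n+\kappa-\xi_n-Z^n_\Delta}\quad\text{on }\{\tau_{n+1}\ge\tau_n+\Delta\}.\label{i3}
\end{align}
\end{lemma}
\begin{proof}
Let $\widehat X_t=z+G_t-\delta t+\sum_{\tau_i<t}\xi_i$. Then
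\[
\widehat X_t+G_{t+\Delta}-G_t=X_{(t+\Delta)-}\ge0 .
\]
Condition on $\F_t$ under an equivalent measure that makes $G$ a martingale on $[0,t+\Delta]$. This gives $\widehat X_t\ge0$ for each $t$, and by left continuity for all $t$ at once. In particular $z\ge0$. Also $p_n\ge\widehat X_{\tau_n}\ge0$ and $Z^n_\Delta\ge X_{(\tau_n+\Delta)-}\ge0$.

The Brownian motion $W_{\tau_n+\cdot}-W_{\tau_n}$ is independent of $\F_{\tau_n}$. With the path up to $\tau_n$ frozen, $v_{\tau_n+\cdot}$ is a control and $T_n$ is a stopping time for this Brownian motion (see \cite{CTT} for this standard conditioning). For almost every frozen path the control is feasible from $p_n$, so $Z^n\ge0$ by \eqref{na}. The control therefore stays feasible if it is set to zero after $T_n$. This proves \eqref{i1}.

Let $n\ge0$ and $\tau_0=0$. For $\tau_n\le t\le\tau_{n+1}$ consider
\[
\exp\Big(-rt-\Big[z+G_t-\delta t+\sum_{1\le i\le n}\xi_i\Big]\Big).
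\]
By \eqref{beta} this is a local submartingale. The bracket is at least $\widehat X_t\ge0$, so the process is bounded by $e^{-rt}$. Its terminal value is $w_{n+1}$, also when $\tau_{n+1}=\infty$. Optional sampling gives the remaining inequalities.
\end{proof}

\section{Optimal Solution for General Reinsurance}
\subsection{Threshold policies}\label{thr}
Let $y\ge0$, $\xi\ge y+D$ and $\xi>\eps(y)$. Starting from $z=x-D\ge y$, the policy $\pi(y,\xi)$ repeats the following cycle. It uses $v^*$ until the surplus equals $y+D$. It then calls $\xi$, and until delivery it uses a control that attains $q(y)$.

At time $t<\Delta$ after a call, the surplus is $Z_t+\delta(\Delta-t)\ge0$. On delivery it is $Z_\Delta+\xi\ge y+D$, so the cycle can start again. While $v^*$ is used, $e^{-rt-X_t}$ is a bounded martingale. Hence $Ee^{-r\tau_1}=e^{y-z}$ and
\[
E[e^{-r(\tau_{n+1}-\tau_n)}\mid\F_{\tau_n}]=e^{-r\Delta}Ee^{-(Z_\Delta+\xi-D-y)}=e^{\eps(y)-\xi}<1 .
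\]
So the policy is admissible and sequential, and
\begin{equation}\label{cost}
J(\pi(y,\xi))=e^{y-z}\,\frac{k+\xi}{1-e^{\eps(y)-\xi}} .
\end{equation}
By \eqref{a}, the right side is least at $\xi=\eps(y)+\log a(k+\eps(y))$, where it equals $e^{y-z}a(k+\eps(y))$. The delay thus acts as an additional fixed cost $\eps(y)$.

This leads us to define
\begin{equation}\label{A}
A=\min_{y\ge0}e^ya(k+\eps(y))\in[a_0,a_1],\qquad B=k+1+\log A .
\end{equation}
The minimum exists by Lemma~\ref{basic}. Let $z^*$ be the smallest minimizer, and put
\[
\eps^*=\eps(z^*),\quad a^*=a(k+\eps^*),\quad b=\delta\Delta+\frac{z^*}\beta,\quad \xi^*=\frac{\eps^*+\log a^*}{\beta}.
\]
Then $A=e^{z^*}a^*$ and $B=a^*-\eps^*+z^*$. Hence the function
\[
U(z)=\begin{cases}B+\kappa-\ell(z),&0\le z<z^*,\\ Ae^{-z},&z\ge z^*,\end{cases}
\]
is continuous.

Suppose that $\xi^*\ge b$. For $x\ge b$ let $\pi^*=\pi(z^*,\xi^*)$. For $0\le z<z^*$ let $\pi^*$ call the amount $\xi(z)=\log A+\kappa-\ell(z)\ge\xi^*$ at once, use a control that attains $q(z)$, and follow $\pi(z^*,\xi^*)$ after delivery. In the second case the cost is $k+\xi(z)+Ae^{\kappa-\xi(z)}q(z)=k+\xi(z)+1$. In both cases, therefore,
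\begin{equation}\label{att}
J(\pi^*)=U(z).
\end{equation}

To compare $z^*$ with the last safe level $y=0$, put $\Gamma(y)=\log a_1-y-\log a(k+\eps(y))$. This function vanishes at $0$ and is largest at $z^*$. Since $\kappa-\eps(y)=\ell(y)-y$, \eqref{a} gives
\begin{equation}\label{Gam}
\frac{\ell(y)-a_1y}{a_1-1}\le\Gamma(y)\le\frac{\ell(y)-a_0y}{a_0-1}.
\end{equation}

We can now state the main result.

\begin{theorem}\label{main}
No policy is admissible for $x<\delta\Delta$, and $b>\delta\Delta$ whenever $\Delta>0$. Suppose that
\begin{equation}\label{C}
A-k\le e^{-D}B,
\end{equation}
which holds in particular if $3\beta\delta\Delta\le\log(1+\beta K/c)$. Then $\xi^*\ge b$, and:
\begin{enumerate}
\item[(i)] For $x\ge b$, the policy $\pi^*$ is optimal among all admissible policies, and
\[
V(x)=\frac c\beta\,Ae^{(\beta\delta-r)\Delta}\,e^{-\beta x}.
\]
\item[(ii)] If also $(\theta+\beta\sigma)^2\Delta\le\log(1+\beta K/c)$, then $\pi^*$ is optimal for every $x\ge\delta\Delta$, and
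\begin{equation}\label{V}
V(x)=\frac c\beta\,e^{-r\Delta}\,U\big(\beta(x-\delta\Delta)\big).
\end{equation}
\end{enumerate}
For sequential policies and $\widetilde V$, statements (i) and (ii) hold with \eqref{C} replaced by the weaker condition $\xi^*\ge b$.
\end{theorem}
\begin{proof}
The first claim is part of Lemma~\ref{adm}. If $\Delta>0$, Lemma~\ref{basic} and \eqref{Gam} give $\Gamma(y)>0$ for small $y>0$, so $z^*>0$. The two claims about \eqref{C} are proved in Lemma~\ref{cond} below. The cost of $\pi^*$ is given by \eqref{att}. The matching lower bounds follow from the verification Theorem~\ref{ver}, together with Lemma~\ref{conv} for (ii).
\end{proof}

For $\Delta=0$ all the conditions hold, $\eps\equiv0$, $b=0$ and $A=a_0$. We recover the solution of \cite{LT}.

\begin{remark}\label{nec}
For unrestricted policies, \eqref{C} cannot be replaced by $\xi^*\ge b$. Suppose that $\xi^*\ge b$, $x\ge b$ and $k<e^\eta-1-\eta$, where $\eta=r\Delta/2$. Such parameters exist by Theorem~\ref{closed}. Add to $\pi^*$ a call of size $\eta$ at time $\tau_1+\Delta/2$, and act from time $\tau_1+\Delta$ on as if it had already been paid. Until it is paid, the surplus so computed is at least $D/2\ge\eta$, so ruin does not occur. Discounted to $\tau_1$, the contribution to $J$ of the calls after the first falls from $a^*-k-\xi^*=1$ to $e^{-\eta}(k+\eta+1)<1$. Hence $V(x)<\widetilde V(x)$.
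\end{remark}

\subsection{Auxiliary inequalities}

\begin{lemma}\label{cond}
If $3D\le\log(1+k)$, then \eqref{C} holds. If \eqref{C} holds, then $z^*+D\le\log a^*$, and hence $\xi^*\ge b$.
\end{lemma}
\begin{proof}
Let $t=\frac13\log(1+k)\ge D\ge\kappa$, $y=e^t$ and $T=y+y^2+y^3-1$. Since $2y^3-T=(y-1)^2(y+1)\ge0$,
\[
T-1-\log T\ge k+(e^t+e^{2t}-1)-\log2-3t\ge k+1-\log 2+\tfrac52t^2\ge k+t .
\]
So $A\le a_1\le T$. From $1\le A\le a_1$ we also get $B\ge A-\kappa$. As $\kappa e^{-D}\le1-e^{-D}$, it follows that
\[
A-e^{-D}B\le(A+1)(1-e^{-D})\le(T+1)(1-1/y)=k .
\]

For the second claim, now let $y=e^{z^*}\ge1$ and $\omega=e^{-D}$. Since $k\le a^*-1-\log a^*$ and $(y-1)(a^*-1)\ge0$, we have $A-k\ge y+\log a^*$. Also
\[
B\le a^*+\log y\le a^*+\log a^*+y/a^*-1 .
\]
Thus \eqref{C} gives
\[
y-\omega a^*\le\frac{\omega}{a^*}(y-a^*)\le\frac\omega{a^*}(y-\omega a^*).
\]
As $\omega/a^*<1$, we conclude that $y\le\omega a^*$.
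\end{proof}

\begin{lemma}\label{ineq}
For all $p,\xi\ge0$,
\begin{equation}\label{I1}
k+\xi+Ae^{\kappa-\xi}q(p)\ge U(p)\ge Ae^{-p}.
\end{equation}
If \eqref{C} holds, then also
\begin{equation}\label{I2}
k+e^{-r\Delta}Bq(p)\ge U(p).
\end{equation}
\end{lemma}
\begin{proof}
Put $y=Ae^{-p}$, so that $y\le a(k+\eps(p))$. The left side of \eqref{I1} is $k+\xi+ye^{\eps(p)-\xi}$. Its minimum over real $\xi$ is
\[
k+1+\eps(p)+\log y=B+\kappa-\ell(p).
\]
If $y\ge1$, then $y-1-\log y\le k+\eps(p)$, so this minimum is at least $y$. If $y<1$, then $p>z^*$ and the left side is at least $\xi+ye^{-\xi}\ge y$. This proves \eqref{I1}.

We have $e^{-r\Delta}q(p)=e^{\eps(p)-p-D}$. So the left side of \eqref{I2} is at least $e^{-p}(k+e^{-D}B)\ge Ae^{-p}$, which settles $p\ge z^*$. For $p\le z^*$, the left side minus the right side is
\[
k-B-\kappa+e^{-r\Delta}Bq-\log q,\qquad q=q(p)\ge q(z^*).
\]
This is non-negative at $q=q(z^*)$, and it increases in $q$ from there if $e^{-r\Delta}Bq(z^*)\ge1$. By Lemma~\ref{cond} and $a^*\ge1+\eps^*$, indeed
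\[
e^{-r\Delta}Bq(z^*)\ge e^{\eps^*}\frac{B}{a^*}\ge e^{\eps^*}\Big(1-\frac{\eps^*}{a^*}\Big)\ge\frac{e^{\eps^*}}{1+\eps^*}\ge1.\qedhere
\]
\end{proof}

To show that one should call at once below $b$, we need a stronger form of the concavity of $\ell$:
\begin{equation}\label{cc}
\ell''+\ell'\le0\quad\text{on }(0,z^*),\text{ in the sense of distributions.}
\end{equation}

\begin{lemma}\label{conv}
If $(\theta+\sigma)^2\Delta\le\log(1+k)$, then \eqref{cc} holds.
\end{lemma}
\begin{proof}
Let $0<z_1<z_2<z^*$ with $z_1=z-\eta$ and $z_2=z+\eta$, and let $S=(\ell(z_2)-\ell(z_1))/(2\eta)$. The minimality of $z^*$ and \eqref{a} give $\eps(z_1)-\eps^*\ge(a_0-1)(z^*-z_1)$. So the chord of $\ell$ over $[z_1,z^*]$ has slope at least $a_0$, and $S\ge a_0$ by concavity. Since $\log a_0\ge1-1/a_0$,
\begin{equation}\label{S}
(S-1)^2/S\ge(a_0-1)^2/a_0\ge k .
\end{equation}

Let $v^{(i)}$ attain $q(z_i)$, with terminal value $Z^{(i)}$. Define the probability densities $g_i=e^{-Z^{(i)}}/q(z_i)$, and let $\rho=E\sqrt{g_1g_2}\le1$. The average of the two controls shows that $q(z)\le\rho\sqrt{q(z_1)q(z_2)}$. Hence
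\begin{equation}\label{mid}
2\ell(z)-\ell(z_1)-\ell(z_2)\ge2(1-\rho).
\end{equation}

In \eqref{Lam} take $\lambda=(m(v^{(2)})-m(v^{(1)}))/(v^{(2)}-v^{(1)})$, with $0/0=0$. Then $E[\Lambda(Z^{(2)}-Z^{(1)})]=2\eta$. Using $\log y\le2(\sqrt y-1)$, $\rho\le1$ and the Cauchy--Schwarz inequality, we get
\begin{align*}
\eta(S-1)=\tfrac12E\Big[\Lambda\log\frac{g_2}{g_1}\Big]
&\le E\Big[\Big(\frac{\Lambda}{\sqrt{g_1}}-\sqrt{g_1}\Big)(\sqrt{g_2}-\sqrt{g_1})\Big]+\rho-1\\
&\le\big(E[\Lambda^2/g_1]-1\big)^{1/2}\big(2(1-\rho)\big)^{1/2}.
\end{align*}
With $v=v^{(1)}$, the variable $\Lambda^2e^{Z^{(1)}-z_1}$ is the stochastic exponential of $\int(v-2\lambda)\,dW$ multiplied by
\[
\exp\int_0^\Delta\big(\tfrac12v^2-2\lambda v+\lambda^2+m(v)\big)\,dt\le e^{(\theta+\sigma)^2\Delta}\le1+k .
\]
As $q(z_1)\le e^{-z_1}$, we obtain $E[\Lambda^2/g_1]-1\le k$. Now \eqref{S} and \eqref{mid} give
\[
\frac{2\ell(z)-\ell(z-\eta)-\ell(z+\eta)}{\eta^2}\ge\frac{(S-1)^2}{k}\ge\frac{\ell(z+\eta)-\ell(z-\eta)}{2\eta}.
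\]
Integrate against a non-negative test function and let $\eta\downarrow0$.
\end{proof}

\subsection{Verification Theorem}
The proof below does not keep track of the list of outstanding calls. It pairs an overlapping call with the call before it, and shows that the second fixed cost outweighs what the overlap gains.

\begin{theorem}\label{ver}
Let $\pi$ be admissible from $x=z+D$. Suppose that \eqref{C} holds or that $\pi$ is sequential. Then $J(\pi)\ge Ae^{-z}$. If \eqref{cc} holds as well, then $J(\pi)\ge U(z)$.
\end{theorem}
\begin{proof}
For $p\ge0$ let $h(p)=\min_{\xi\ge0}(k+\xi+Ae^{-p-\xi})$. Then $h$ is decreasing and $e^ph(p)$ is increasing. Minimizing over all real $\xi$ shows that $h(p)\ge B-p$.

We label the calls recursively. The first call is \emph{leading}. Call $n+1$ is \emph{trailing} if call $n$ is leading and $\tau_{n+1}<\tau_n+\Delta$. Otherwise it is leading. The label of call $n$ is $\F_{\tau_n}$-measurable. Put
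\[
C_n=e^{-r\tau_n}(k+\xi_n),\qquad
M_n=\begin{cases}Aw_n,&\text{call $n$ leading},\\ e^{-r\tau_n}h(p_n),&\text{call $n$ trailing}.\end{cases}
\]

If call $n$ is trailing, then call $n+1$ is leading, and \eqref{i2} gives
\begin{equation}\label{tr}
C_n+E[M_{n+1}\mid\F_{\tau_n}]\ge e^{-r\tau_n}(k+\xi_n+Ae^{-p_n-\xi_n})\ge M_n .
\end{equation}

Now let call $n$ be leading, and write $\zeta=Z^n_{T_n}\ge0$. On $\{\tau_{n+1}<\tau_n+\Delta\}$ we have $p_{n+1}\le\xi_n+\zeta$, so
\[
M_{n+1}\ge e^{-r\tau_n-r\Delta}h(\xi_n+\zeta)\ge e^{-r\tau_n}e^{-r\Delta}h(\xi_n)e^{-\zeta}.
\]
On the complementary event, \eqref{i3} gives
\[
E[M_{n+1}\mid\F_{\tau_n+\Delta}]\ge e^{-r\tau_n}Ae^{\kappa-\xi_n}e^{-\zeta}.
\]
Both events belong to $\F_{\tau_n+\Delta}$. By \eqref{i1}, therefore,
\[
E[M_{n+1}\mid\F_{\tau_n}]\ge e^{-r\tau_n}q(p_n)\min\{Ae^{\kappa-\xi_n},\,e^{-r\Delta}h(\xi_n)\}.
\]
For a sequential policy the second entry of the minimum is absent. We treat the first entry by \eqref{I1}. For the second, $h(\xi)\ge B-\xi$ and $e^{-r\Delta}q\le1$ give
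\[
k+\xi_n+e^{-r\Delta}q(p_n)h(\xi_n)\ge k+e^{-r\Delta}Bq(p_n),
\]
and \eqref{I2} applies. Thus for a leading call
\begin{equation}\label{le}
C_n+E[M_{n+1}\mid\F_{\tau_n}]\ge e^{-r\tau_n}U(p_n)\ge M_n .
\end{equation}

Take expectations in \eqref{tr} and \eqref{le} and sum over $n$. Since $0\le M_n\le(k+A)e^{-r\tau_n}$, we have $EM_n\to0$. Hence
\[
J(\pi)\ge E[e^{-r\tau_1}U(p_1)]\ge A\,Ew_1\ge Ae^{-z}.
\]

Finally assume \eqref{cc}. Let $f(w)=U(-\log w)$ for $0<w\le1$, and $f(0)=0$. For almost every $p\in(0,z^*)$ we have $f'(e^{-p})=e^p\ell'(p)$, which is non-increasing in $p$. So $f$ is convex on $[e^{-z^*},1]$. Moreover $f(w)\ge Aw$, with equality on $[0,e^{-z^*}]$. Hence $f$ is convex on $[0,1]$. It is also continuous and increasing, with $f(0)=0$. It is therefore the supremum of affine minorants $\gamma_1w-\gamma_0$ with $\gamma_0,\gamma_1\ge0$. For each of them,
\[
J(\pi)\ge E[e^{-r\tau_1}f(e^{-p_1})]\ge\gamma_1Ew_1-\gamma_0\ge\gamma_1e^{-z}-\gamma_0 .
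\]
Taking the supremum gives $J(\pi)\ge U(z)$.
\end{proof}

\section{Optimal Solution for Proportional Reinsurance with a Low Debt Rate}
In this section $\Delta>0$, $m(v)=\theta v$ with $\theta=\mu/\sigma$, and
\begin{equation}\label{ld}
\delta\le\frac{\mu^2+2r\sigma^2}{2\mu}.
\end{equation}
As in \cite{LT}, $\beta=(r+\theta^2/2)/\delta$, and $v^*$ corresponds to the retention $u^*=\theta/(\beta\sigma)\le1$. Put $s=\theta\sqrt\Delta$, so that $\kappa=s^2/2$. Let $N$ be a standard normal variable with density $\varphi$ and distribution function $\Phi$, and define
\begin{gather*}
\psi(d)=E(d+N)^+=\varphi(d)+d\Phi(d),\qquad \Psi(d)=e^{sd+s^2/2}\Phi(-d-s),\\
L(d)=Ee^{-s(d+N)^-}=\Phi(d)+\Psi(d),\qquad H(d)=\frac1{L(d)}-1-s\psi(-d).
\end{gather*}
Note that $\psi'=\Phi$, $\psi(d)-\psi(-d)=d$, $0<L<1$ and $L'=s\Psi$.

We first solve the waiting problem by the martingale method of Cox and Huang \cite{CH}. Take $\lambda\equiv\theta$ in \eqref{Lam}, so that $\widetilde W_t=W_t+\theta t$ is a Brownian motion under $Q=\Lambda\cdot P$. Write $z>0$ as $z=s\psi(d)$ and put
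\[
Z_t=E^Q[(sd+\theta\widetilde W_\Delta)^+\mid\F_t]=\theta\sqrt{\Delta-t}\;\psi(d_t),\qquad d_t=\frac{sd+\theta\widetilde W_t}{\theta\sqrt{\Delta-t}} .
\]
Then $Z_0=z$ and $dZ_t=\theta\Phi(d_t)\,d\widetilde W_t$. So $Z$ is generated by the feasible retention $u^*\Phi(d_t)\in[0,1]$.

Let $y=e^{-sd-s^2/2}$. Since $y\Lambda=e^{-sd-\theta\widetilde W_\Delta}$, the value $Z_\Delta$ minimizes $e^{-\zeta}+y\Lambda\zeta$ over $\zeta\ge0$ on every path. Taking expectations and using \eqref{na} shows that this control is optimal. Hence $q(z)=E^Q[\Lambda^{-1}e^{-Z_\Delta}]=yL(d)$, that is,
\begin{equation}\label{ell}
\ell(z)=sd+\frac{s^2}2-\log L(d),\qquad \eps(z)=s\psi(-d)+\log L(d),\qquad \ell'(z)=\frac1{L(d)} .
\end{equation}
It remains to carry out the minimization in \eqref{A}.

\begin{theorem}\label{closed}
Consider proportional reinsurance with \eqref{ld} and $\Delta>0$. The equation $H(d)=\beta K/c$ has a unique root $d^*$, and
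\[
b=\delta\Delta+\frac{s\psi(d^*)}\beta,\qquad \xi^*=\frac{s\psi(-d^*)}\beta,\qquad A=\frac{e^{s\psi(d^*)}}{L(d^*)} .
\]
The policy $\pi^*$ retains $u^*$ when no call is outstanding. When a call is due in $t$ units of time, it retains
\[
u^*\,\Phi\Big(\psi^{-1}\Big(\frac{\beta(X-\delta t)}{\theta\sqrt t}\Big)\Big),\qquad \psi^{-1}(0):=-\infty .
\]
For every $x\ge\delta\Delta$ it is optimal, with cost given by the right side of \eqref{V} and by \eqref{ell},
\begin{enumerate}
\item[(a)] among all admissible policies, if \eqref{C} holds;
\item[(b)] among admissible sequential policies, if $\beta K/c\ge H(-D/s)$.
\end{enumerate}
There is $\Delta_1>0$, depending only on $\theta$ and $r$, such that the condition in (b) holds for all $K>0$ when $\Delta\le\Delta_1$.
\end{theorem}
\begin{proof}
Let $\Theta(d)=\Psi(d)\Phi(-d)-\Phi(d)^2$. Differentiation gives
\begin{equation}\label{Th}
H'(d)=-\frac{s(1-L(d))}{L(d)^2}\,\Theta(d),\qquad (\ell''+\ell')(s\psi(d))=-\frac{\Theta(d)}{L(d)^2\Phi(d)} .
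\end{equation}
The two ratios
\[
\frac{\Psi(d)}{\Phi(d)}=\frac{\int_0^\infty e^{-(s+d)t-t^2/2}\,dt}{\int_0^\infty e^{td-t^2/2}\,dt}
\qquad\text{and}\qquad\frac{\Phi(-d)}{\Phi(d)}
\]
decrease strictly from $\infty$ to $0$. So $\Theta$ changes sign exactly once, from positive to negative, at some point $d_1$. Also $H(-\infty)=\infty$ and $H(\infty)=0$. Hence $H$ decreases on $(-\infty,d_1]$ and is negative on $[d_1,\infty)$. The equation $H=k$ thus has a unique root $d^*$. It satisfies $d^*<d_1$, and $H(d)>k$ exactly when $d<d^*$.

By \eqref{a} and \eqref{ell}, the derivative of $z+\log a(k+\eps(z))$ has the sign of $a(k+\eps(z))-1/L(d)$. By the definition of $a$, this is the sign of
\[
k+\eps(z)-\big(1/L(d)-1+\log L(d)\big)=k-H(d).
\]
Therefore $z^*=s\psi(d^*)$ and $a^*=1/L(d^*)$, which gives the formulas for $b$, $\xi^*$ and $A$.

Since $d^*<d_1$, \eqref{Th} shows that \eqref{cc} holds. Now (a) follows from Lemma~\ref{cond}, \eqref{att} and Theorem~\ref{ver}. Next, $\xi^*-b=-sd^*-D$, and this is non-negative exactly when $k\ge H(-D/s)$. So (b) follows in the same way.

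Finally, $D/s=(\theta/2+r/\theta)\sqrt\Delta\to0$ as $\Delta\downarrow0$. Expanding $L$ in powers of $s$, uniformly for bounded $d$, gives
\[
s^{-2}H(-D/s)\to(EN^-)^2-\tfrac12E(N^-)^2=\frac1{2\pi}-\frac14<0 .
\]
So $H(-D/s)<0$ for all small $\Delta$, and this quantity depends only on $\theta$, $r$ and $\Delta$.
\end{proof}

\section{The Case of a Short Delay}
We return to a general $m$. The next result shows that for short delays the solution is explicit up to an exponentially small error, also for excess-of-loss reinsurance and high debt rates.

\begin{theorem}\label{short}
As $\Delta\downarrow0$ with the other parameters fixed,
\[
\lim\Delta\log(b-\delta\Delta)=\lim\Delta\log\big(a(k+\kappa)-A\big)=-\frac{(\log a_0)^2}{2\theta^2}.
\]
Consequently, for each $x>0$,
\[
\frac{V(x)}{V_0(x)}=1+\frac{a_0}{a_0-1}(\beta\delta-r)\Delta+O(\Delta^2).
\]
\end{theorem}
\begin{proof}
Let $I=(\log a_0)^2/(2\theta^2)$ and $\Gamma^*=\Gamma(z^*)=\log(a_1/A)$. Since $a_0\le A\le a_1\to a_0$, we have $a_1-A\sim a_0\Gamma^*$. Also $z^*\le\log(a_1/a_0)\to0$, so $1\ge q(z^*)\ge e^{-z^*-\kappa}\to1$. By \eqref{Gam}, $\ell\le(1-q)/q$ and \eqref{up}, for every $\gamma>1$,
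\begin{equation}\label{key}
(a_0-1)\Gamma^*+a_0z^*\le\ell(z^*)\le(1+o(1))(\gamma z^*+e_\gamma).
\end{equation}
For $\gamma<a_0$ this gives $\Gamma^*+z^*=O(e_\gamma)$. Letting $\gamma\uparrow a_0$ shows that $\limsup\Delta\log(\Gamma^*+z^*)\le-I$.

Now fix $\gamma>a_0$, $\theta'<\theta$ and $\eta>0$. Apply \eqref{low} with $y=v_0/j\to0$ and $z=\exp(-(1+\eta)j^2\Delta/2)$. The variable $j\max_{t\le\Delta}W_t$ is of order $\Delta^{-1/2}$, while the bound on it in \eqref{low} is positive and of order $\Delta^{-1}$. So the probability tends to one, and $\ell(z)\ge(\gamma-o(1))z$. By \eqref{Gam}, $\Gamma^*\ge\Gamma(z)$ is at least a positive constant times $z$ for small $\Delta$. Letting $\gamma\downarrow a_0$, $\theta'\uparrow\theta$ and $\eta\downarrow0$ gives $\Delta\log\Gamma^*\to-I$.

For fixed $\gamma>a_0$ we now have $e_\gamma=o(\Gamma^*)$, so \eqref{key} yields $\Gamma^*=O(z^*)$. Hence $\Delta\log z^*\to-I$ as well.

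For small $\Delta$, Theorem~\ref{main}(i) applies and gives $V(x)/V_0(x)=e^\kappa A/a_0$. The expansion follows from \eqref{a}.
\end{proof}

\section{Examples and Conclusions}
The numbers below are rounded.

\begin{example}
Take the first example of \cite{LT}: proportional reinsurance with $\mu=4$, $\sigma=0.8$, $\delta=1.5$, $r=0.1$, $c=1.1$ and $K=0.2$. Then $\beta=8.4$ and $k=1.527$. Without delay, $V_0(x)=0.509e^{-8.4x}$, and $0.162$ is called at zero. For $\Delta=0.02$ we have $3D=0.756<0.927=\log(1+k)$, so Theorem~\ref{closed}(a) applies. It gives $d^*=-2.369$, $b=0.03025$, $\xi^*=0.200$, and $V(x)=0.708e^{-8.4x}$ for $x\ge b$. The delay raises the cost by about $39\%$.
\end{example}

\begin{example}
In the setting of Section 5 let $\theta\sqrt\Delta=1$ and $r\Delta\le0.3$. Then $D/s\le0.8$. Since $H(-0.8)=-0.010$, the function $H$ is negative on $[-0.8,\infty)$. So Theorem~\ref{closed}(b) solves the sequential problem for every $K>0$.
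\end{example}

Under the conditions of Theorem~\ref{main}, a delay leaves the exponent of the minimal cost and the retention between calls unchanged. It raises the calling level above $\delta\Delta$ and adds $c\eps^*/\beta$ to the effective fixed cost. Overlapping calls bring no gain in this range. When the fixed cost is very small they can bring a gain, and the optimal policy in that regime remains open.

\end{document}
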